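\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Orbit}{\mathit{Orbit}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Alt}{\mathsf{Alt}}
\newcommand{\Stab}{\mathit{Stab}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\row}{\mathit{row}}
\newcommand{\hole}{\diamond}
\newcommand{\size}[1]{\lVert #1\rVert}

\title{Quasi-polynomially Many Queries Suffice to Learn Deterministic Bottom-up Nominal Tree Automata over Tame Data Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Query Complexity of Learning Nominal Tree Automata}
\institute{}

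\begin{document}
\maketitle

\begin{abstract}
Nakanishi, Takata and Seki gave an active learning algorithm for deterministic bottom-up nominal tree automata (DBNTA) that is parametric in the data symmetry. It may ask factorially many membership queries. We study how many queries are needed. Fix a maximal arity of at least two, let $n$ be the number of orbits in the complete transition table of the target, and let $\ell$ be the size of the largest counterexample. We show that over every \emph{tame} data symmetry, DBNTA can be learned with queries whose number and size are at most $(n\ell)^{\mathrm{polylog}\,n}$. Tame symmetries include all amenable oligomorphic symmetries that admit least support, and also nested data. The bound is polynomial for tame symmetries that preserve a linear order. It cannot be polynomial in general: we prove a superpolynomial lower bound for nested data. For binary trees over oligomorphic symmetries that are not tame, the cost can exceed any prescribed function. The upper bounds concern the queries, not the computation time of the learner.
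\end{abstract}

\section{Introduction}
Programs, protocols and XML documents contain values from unbounded domains, and an automaton that models them must store and compare such values. Nominal automata \cite{BKL14} describe the available comparisons by a \emph{data symmetry}, that is, a set $\D$ of values with a group $G$ of permutations of $\D$. Alphabets and state sets are finite up to the action of $G$. One definition thus covers values with equality, ordered values, and vertices of a graph. It also covers nested data \cite{BB07}, such as identifiers of threads that are grouped into processes.

Angluin's algorithm $L^*$ \cite{An87} learns a finite automaton from polynomially many membership and equivalence queries. Moerman et al.\ \cite{MSSKS17} carried the algorithm over to nominal word automata, and Urbat and Schr\"oder \cite{US20} gave an algebraic generalization. The polynomial bound did not carry over with it (see the discussion in \cite{VMR}). For word automata over the equality symmetry with $r$ orbits of states, each storing at most $k$ values, Zhou \cite{Zh24} proved a query bound of $r^{O(k)}/k^k$ and proposed the study of other symmetries. In the recent analysis of Fujinami \cite{Fu26}, the number of membership queries is still factorial. Frank et al.\ \cite{FMRU25} learn word and tree automata with name allocation, which is a different model.

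Nakanishi, Takata and Seki \cite{NTS22} introduced deterministic bottom-up nominal tree automata (DBNTA), with a learning algorithm intended for every symmetry that admits least support. They bound the number of times the observation table is extended, using a partial order $\preceq$ on nominal sets. However, one extension can be very expensive. Over the equality symmetry, a counterexample with $\ell$ distinct values creates at least $\ell!$ orbits of table entries, since two copies of it can be combined in that many ways. This leaves the question whether nominal tree automata can be learned with few queries over a general data symmetry, and whether the answer depends on the symmetry.

In this paper, the size $n$ of a DBNTA is the number of orbits in its complete transition table, including transitions to a sink. The maximal arity $m\ge2$ of trees is fixed, hypotheses are DBNTA, and $\ell$ is the size of the largest counterexample. We define \emph{tame} symmetries by two conditions on supports and one averaging condition. The equality, total order, random graph and nested symmetries are tame. So is every amenable oligomorphic symmetry that admits least support. We prove the following.
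\begin{itemize}
\item Over every tame symmetry, $n^{\mathrm{polylog}\,n}$ equivalence queries of size $n^{\mathrm{polylog}\,n}$ and $(n\ell)^{\mathrm{polylog}\,n}$ membership queries suffice. If $G$ also preserves a linear order, all bounds are polynomial (Theorem~\ref{thm:main}).
\item Over the nested symmetry, no learner keeps both the number of queries and the size of its hypotheses polynomial in $n$ and $\ell$ (Theorem~\ref{thm:nested}).
\item For $m=2$ and every function $\beta$, there is an oligomorphic symmetry over which no learner keeps both below $\beta(n+\ell)$ (Theorem~\ref{thm:wild}).
\end{itemize}
A state may store $n^{\Omega(1)}$ values, so the first result does not follow from a bound that is exponential in the number of stored values. As in \cite{Zh24}, we do not bound the computation between queries. The upper bounds use $m\geq 2$ and make no claim about word automata measured by their unary transition tables.

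Our learner follows the majority vote of all remaining candidates. This is the halving method \cite{Li88}, combined with certificates as in \cite{He95,HPRW96}. The difficulty is that the majority language may have only huge automata. Our main technical result (Theorem~\ref{thm:table}) says that in this case some small tree separates the majority language from a noticeable fraction of the candidates. Its proof rests on a theorem on permutation groups: up to quasi-polynomial index, the symmetries of a state are generated by permutations that move only polylogarithmically many stored values. This builds on the insight of Babai and Pyber \cite{BP94} that few orbits on subsets force large alternating composition factors. Our lower bounds follow the pattern of approximate fingerprints \cite{An90,HPRW96}.

\section{Preliminaries}
\subsection{Nominal set}
Logarithms are to base $2$, and groups act on the right. A \emph{data symmetry} $(\D,G)$ consists of a countably infinite set $\D$ and a subgroup $G\le\Sym(\D)$. We write $G_B$ for the pointwise stabilizer of $B\subseteq\D$, and $\Stab(x)$ for the stabilizer of an element $x$ of a $G$-set. The set $B$ \emph{supports} $x$ if $G_B\le\Stab(x)$. A $G$-set whose elements all have finite supports is \emph{nominal}. The symmetry \emph{admits least support} if each such element has a least finite support. We write $\#X$ for the number of orbits of $X$. Following \cite{NTS22}, $Y\preceq X$ means that some equivariant subset of $X$ maps equivariantly onto $Y$.

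The symmetry is \emph{oligomorphic} if $\#(\D^r)$ is finite for all $r$. Then products of orbit finite nominal sets are orbit finite. For finite $B\subseteq\D$, let $\cl(B)$ be the set of values whose $G_B$-orbit is finite. In an oligomorphic symmetry, $\cl$ is a closure operator on finite sets. A finite set $B$ is \emph{closed} if $\cl(B)=B$. We abbreviate $\cl(\{v\})$ to $\cl(v)$.

\begin{definition}
An oligomorphic symmetry is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] The union of two closed sets is closed.
\item[(T2)] Every element $x$ of a nominal set has a least closed support $\supp(x)$.
\item[(T3)] For every closed $B$, tuple $\bar e\in\D^*$ and finite $T\subseteq\D$, there is a random $g\in G_B$, taking finitely many values, with this property: if $\bar u,\bar v\in T^*$ lie in the same $G_B$-orbit, then $\Orbit(\bar eg,\bar u)$ and $\Orbit(\bar eg,\bar v)$ have the same distribution.
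\end{enumerate}
\end{definition}

Condition (T3) says that $\bar e$ can be moved to a position from which it draws no new distinctions in $T$. For the equality symmetry, one replaces its entries outside $B$ by fresh values.

The \emph{nested symmetry} has $\D=\N\cup\N^2$, where $i$ is the name of the \emph{class} $\{i\}\times\N$. Its group $\Sym(\N)\wr\Sym(\N)$ permutes the classes, together with their names, and permutes the members of each class independently.

\begin{proposition}\label{prop:tame}
\begin{enumerate}
\item An oligomorphic symmetry that admits least support satisfies (T1) and (T2).
\item An oligomorphic symmetry satisfies (T3) if $G$ is amenable in the topology of pointwise convergence.
\item The equality, total order, random graph and nested symmetries are tame.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Until Section~\ref{sec:examples} we fix a tame symmetry and put $c=\max_{v\in\D}|\cl(v)|$. Condition (T3) is used only through the next lemma.

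\begin{lemma}\label{lem:average}
Let $K$ be the stabilizer of an element of a nominal set, let $e$ be an element of a nominal set, and let $Y$ be a finite subset of a nominal set. There is a random $\kappa\in K$, taking finitely many values, such that $\Orbit(e\kappa,y)$ and $\Orbit(e\kappa,y')$ have the same distribution whenever $y,y'\in Y$ lie in the same $K$-orbit.
\end{lemma}

\begin{proof}
First let $K=G_B$ with $B$ closed, and let $\bar e$ enumerate a support of $e$. For each pair $y,y'\in Y$ in one $K$-orbit, fix $h\in K$ with $y'=yh$ and a tuple $\bar u$ enumerating a support of $y$. Apply (T3) to a set $T$ that contains the entries of all these tuples $\bar u$ and $\bar uh$. The map $(\bar e\pi,\bar u\pi')\mapsto(e\pi,y\pi')$ is well defined and equivariant. It sends $(\bar eg,\bar u)$ to $(eg,y)$ and $(\bar eg,\bar uh)$ to $(eg,y')$. So $\kappa=g$ works.

Now let $K=\Stab(z)$ and $B=\supp(z)$. The group $K$ permutes $B$, so $G_B$ is normal of finite index in $K$. Let $\kappa_1,\dots,\kappa_r$ represent its cosets. Take $g$ from the first case, applied to $\bigcup_iY\kappa_i^{-1}$, and put $\kappa=g\kappa_i$ with $i$ uniform and independent of $g$. We have $\Orbit(e\kappa,y)=\Orbit(eg,y\kappa_i^{-1})$. For fixed $i$, its distribution depends only on the orbit $y\kappa_i^{-1}G_B$. Replacing $y$ by $y'\in yK$ only permutes these $r$ orbits.
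\qed
\end{proof}

\subsection{Data tree}
We fix an integer $m\ge2$ and an \emph{alphabet} $A$, which is a nonempty orbit finite nominal set. Constants in $O$-notation may depend on $(\D,G)$, $A$ and $m$. A \emph{tree} is a term $a(t_1,\dots,t_j)$, where $a\in A$, $0\le j\le m$ and the $t_i$ are trees. A \emph{context} $e$ is a tree with one leaf replaced by a hole $\hole$, and $e[t]$ is obtained by filling the hole with $t$. The group acts on the labels. Put $\alpha=\max_{a\in A}|\supp(a)|$. By (T1), a tree $t$ with at most $\ell$ nodes has $|\supp(t)|\le\alpha\ell$.

\section{Deterministic bottom-up nominal tree automata}
A \emph{DBNTA} \cite{NTS22} is a triple $\A=(Q,F,\delta)$ of an orbit finite nominal set $Q$, an equivariant subset $F\subseteq Q$, and equivariant maps $\delta_j:A\times Q^j\to Q$ for $0\le j\le m$. Evaluating a tree $t$ from the leaves upwards gives a state $\delta(t)$, and $L(\A)=\{t\mid\delta(t)\in F\}$.

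For an orbit finite nominal set $X$, let
\[ \size{X}=\#(A\times X^m). \]
The \emph{size} of $\A$ is $\size{Q}$. Up to the factor $m+1$, this is the number of orbits on which $\delta$ must be specified. If $Y\preceq X$, then $\size Y\le\size X$. In particular, the syntactic automaton of \cite{NTS22} has the least size among the automata for its language. Since $m\ge2$, we have $\#X\le\#(X^2)\le\size X$.

\begin{example}
Over the equality symmetry with $A=\D$, consider the trees with at most $k$ distinct labels. They are recognized by a DBNTA whose states are a sink and the sets of at most $k$ values. The orbit of a tuple of sets is determined by the sizes of the regions of its Venn diagram. So the size is $k^{O(1)}$, although a state stores up to $k$ values.
\end{example}

A \emph{learner} is a deterministic strategy for identifying an unknown language $U$ recognized by a DBNTA. A \emph{membership query} asks whether a tree is in $U$. An \emph{equivalence query} submits a DBNTA, called the hypothesis. The teacher answers \emph{yes} if the hypothesis recognizes $U$, and otherwise returns any tree on which it is wrong. The run ends with the answer \emph{yes}. Bounds are required to hold at every moment of the run, with $\ell\ge1$ the largest number of nodes in a counterexample received so far.

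\section{Local symmetries}
Let $n\ge2$. An element $x$ of a nominal set is \emph{$n$-small} if $\#(\Orbit(x)^2)\le n$. Equivalently, $\Stab(x)$ has at most $n$ double cosets in $G$. Every state of a DBNTA of size at most $n$ is $n$-small.

\begin{lemma}\label{lem:subsets}
If $x$ is $n$-small, then $\Stab(x)$ has at most $n$ orbits on the closed subsets of $\supp(x)$, and $|\supp(x)|\le cn$.
\end{lemma}

\begin{proof}
Let $C=\supp(x)$ and let $B\subseteq C$ be closed. Neumann's lemma \cite{Ne76} says that a group with only infinite orbits can move any finite set off itself. Applied to $G_B$ on $\D\setminus B$, it gives $g_B$ with $C\cap Cg_B=B$. If $h$ maps $(x,xg_B)$ to $(x,xg_{B'})$, then $h\in\Stab(x)$, and intersecting the supports of the two components gives $Bh=B'$. This proves the first claim.

By (T1), there is a chain of closed sets from $\cl(\emptyset)$ to $C$ that starts with at most $c$ values and gains at most $c$ values in each step. Its members have different cardinalities, so there are at most $n$ of them.
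\qed
\end{proof}

\begin{lemma}\label{lem:count}
DBNTA of size at most $n$ recognize at most $2^{n^{O(1)}}$ languages.
\end{lemma}

\begin{proof}
We may assume that all states are reachable. Each set $A\times Q^j$ with $j\le m$ has at most $n$ orbits, and its elements have closed supports of size at most $k=\alpha+mcn$. Order the orbits of $Q$ by the least height of a tree that reaches them. Each orbit then contains a state $x=\delta_j(z)$, where $z$ consists of a letter and states from earlier orbits.

Given the earlier orbits, there are at most $(m+1)n$ choices for $z$ up to the action of $G$. The new orbit is determined by $\Stab(x)$. This group is determined by $C=\supp(x)\subseteq\supp(z)$ and by the subgroup of $\Sym(C)$ that it induces. That subgroup has at most $\log k!$ generators. So there are $2^{n^{O(1)}}$ possibilities for $Q$.

For each representative $z$ of an orbit of $A\times Q^j$, the state $\delta_j(z)$ is one of at most $nk^k$ states supported by $\supp(z)$. Finally, there are at most $2^n$ choices for $F$.
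\qed
\end{proof}

For $d\ge0$, let $J_d(x)$ be the group generated by those $h\in\Stab(x)$ that move at most $d$ elements of $\supp(x)$. It contains $G_{\supp(x)}$.

\begin{theorem}\label{thm:group}
There is a function $d(n)=O(\log^3n)$ such that $J_{d(n)}(x)$ has index $2^{O(\log^4n)}$ in $\Stab(x)$ for every $n$-small $x$.
\end{theorem}

The proof is in the Appendix. We next count the subgroups above $J_d(x)$. Whereas \cite{NTS22} bounds the length of a chain of quotients of an orbit, we need the number of all its quotients. The argument resembles the cube doubling of Babai and Szemer\'edi \cite{BS84}.

\begin{lemma}\label{lem:over}
If $J\le G$ has at most $R$ double cosets, then at most $R^{\log R}$ subgroups of $G$ contain $J$.
\end{lemma}

\begin{proof}
Such a subgroup $K$ is a union of double cosets. Write $K=\langle J,g_1,\dots,g_s\rangle$ with $s$ minimal. For $Z\subseteq\{1,\dots,s\}$, let $g_Z$ be the product of the $g_i$ with $i\in Z$, in increasing order. Suppose that $g_Z=hg_{Z'}h'$ with $h,h'\in J$ and $Z\ne Z'$. Some $g_i$ occurs exactly once in this equation, so it is redundant, a contradiction. Hence $2^s\le R$. Thus $K$ is determined by a list of $\lfloor\log R\rfloor$ double cosets.
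\qed
\end{proof}

\begin{corollary}\label{cor:param}
There are nondecreasing functions
\[ d=O(\log^3n),\qquad I=2^{O(\log^4n)},\qquad W=2^{O(\log^8n)} \]
of $n$ such that, for every $n$-small $x$, the group $J_d(x)$ has index at most $I$ in $\Stab(x)$, has at most $I^2n$ double cosets in $G$, and lies in at most $W$ subgroups of $G$. If $G$ preserves a linear order on $\D$, we can take $d=0$, $I=1$ and $W=n$.
\end{corollary}

\begin{proof}
Passing to a subgroup of index at most $I$ splits each double coset into at most $I^2$ double cosets. So the first claim follows from Theorem~\ref{thm:group} and Lemma~\ref{lem:over}.

If $G$ preserves a linear order, then $\Stab(z)=G_{\supp(z)}$ for every element $z$ of a nominal set. A subgroup above $\Stab(x)$ is the stabilizer of a point in its coset space, which is nominal. It therefore equals $G_B$ for a closed $B\subseteq\supp(x)$. There are at most $n$ such sets by Lemma~\ref{lem:subsets}.
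\qed
\end{proof}

With these functions, taken to be integer valued, we put
\[
f(n)=n\,(nWI)^m,\qquad
\varepsilon(n,\ell)=\frac{1}{5nI^2(nW+1)^2(\alpha\ell+1)^{2d+1}}.
\]

\section{Observation table}
We use the tables of \cite{Sa90,NTS22} with two changes. They are filled from an arbitrary equivariant tree language $M$ rather than from $U$. They also need not be closed: missing transitions are rejected, as in \cite{DH07}.

\begin{definition}
An \emph{observation table} for $M$ is a pair $(\S,\E)$ of equivariant orbit finite sets. The set $\S$ consists of trees, contains $A$ and is closed under subtrees. The set $\E$ consists of contexts and contains $\hole$. For any tree $t$, let $\row(t)=\{e\in\E\mid e[t]\in M\}$.
\end{definition}

The map $\row$ is equivariant, so $\row(\S)$ is an orbit finite nominal set. A \emph{step} is a context $a(s_1,\dots,\hole,\dots,s_j)$ with all $s_i\in\S$. The table is \emph{consistent} if $\row(s)=\row(s')$ implies $\row(e'[s])=\row(e'[s'])$ for all $s,s'\in\S$ and all steps $e'$.

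A consistent table defines a DBNTA $\A(\S,\E)$. Its states are the elements of $\row(\S)$ and a rejecting sink $\bot$. A row is accepting if it contains $\hole$. For $s_1,\dots,s_j\in\S$,
\[
\delta_j(a,\row(s_1),\dots,\row(s_j))=
\begin{cases}
\row(a(s_1,\dots,s_j))&\text{if this is in $\row(\S)$,}\\
\bot&\text{otherwise.}
\end{cases}
\]
This is well defined by consistency, changing one argument at a time. By induction, $\delta(s)=\row(s)$ for $s\in\S$. So $\A(\S,\E)$ agrees with $M$ on $\S$. Its size is at most $2^m\size{\row(\S)}$.

If one automaton of size $n$ agrees with the whole table, then $\size{\row(\S)}\le n$ by \cite{NTS22}. We show that a bound survives when each entry is only known to agree with most automata in a collection. There may then be no single automaton that agrees with all entries.

For the rest of this section, we assume the following.
\begin{quote}
$(*)$\quad The trees in $\S$ have at most $\ell$ nodes, and $\V$ is a nonempty finite set of DBNTA of size at most $n$. On each tree of $\E[\S]$, at most a fraction $\varepsilon=\varepsilon(n,\ell)$ of $\V$ disagrees with $M$.
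\end{quote}
Choose an automaton uniformly from $\V$, and let $x_t$ be its state on the tree $t$. Note that $x_{t\pi}=x_t\pi$. The states $x_t$ are random, but the rows are not.

\begin{lemma}\label{lem:separate}
Let $K$ be the stabilizer of an element of a nominal set. If $t,t'\in\S$ have different rows and $K$ fixes both rows, then $\Pr[x_{t'}\in x_tK]\le2\varepsilon$.
\end{lemma}

\begin{proof}
By symmetry, assume that there is $e\in\row(t)\setminus\row(t')$. For every $\kappa\in K$ we have $(e\kappa)[t]\in M$ and $(e\kappa)[t']\notin M$. Apply Lemma~\ref{lem:average} to $K$, $e$ and the states reached on $t$ and $t'$, taken in the disjoint union of all automata in $\V$. This gives a random $\kappa$, which we choose independently of the automaton.

Whether a given automaton accepts $(e\kappa)[s]$ depends only on $\Orbit(e\kappa,x_s)$. So an automaton with $x_{t'}\in x_tK$ accepts $(e\kappa)[t]$ and $(e\kappa)[t']$ with the same probability over $\kappa$. Its expected number of disagreements with $M$ on these two trees is therefore $1$. By $(*)$, the average of this number over $\V$ is at most $2\varepsilon$.
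\qed
\end{proof}

The next lemma shows that rows inherit the symmetries of states that move few values.

\begin{lemma}\label{lem:inherit}
For every $t\in\S$,
\[ \Pr[J_d(x_t)\not\le\Stab(\row(t))]\le2\varepsilon(\alpha\ell+1)^{2d+1}. \]
\end{lemma}

\begin{proof}
Let $T=\supp(t)$, $B=\supp(\row(t))$, $K=\Stab(\row(t))$ and $C=\supp(x_t)$. Then $B,C\subseteq T$, and only $C$ is random. We exclude two kinds of events.

First, let $v\in B\setminus\cl(\emptyset)$. The set $T_v=\{w\in T\mid v\notin\cl(w)\}$ is closed by (T1). It omits $v$, so it does not support $\row(t)$. Fix $g\in G_{T_v}$ and $e\in\E$ such that $M$ separates $e[t]$ from $e[tg]$. If $v\notin C$, then $C\subseteq T_v$ and $x_{tg}=x_t$. The automaton is then wrong on one of these two trees. So $\Pr[v\notin C]\le2\varepsilon$.

Second, let $\sigma$ be a permutation of $T$ that moves at most $d$ values. Let $B_\sigma$ consist of $B$ and the values moved by $\sigma$. This set is $\sigma$-invariant. If some element of $G\setminus K$ agrees with $\sigma$ on $B_\sigma$, fix one and call it $g_\sigma$. The rows of $t$ and $tg_\sigma$ differ, and both are supported by $B_\sigma$. The group $G_{B_\sigma}$ is the stabilizer of a tuple, so Lemma~\ref{lem:separate} gives
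\[ \Pr[x_tg_\sigma\in x_tG_{B_\sigma}]\le2\varepsilon. \]

There are at most $|T|+(|T|+1)^{2d}\le(\alpha\ell+1)^{2d+1}$ events of the two kinds. Suppose that none occurs. Then $B\subseteq C$. Let $h\in\Stab(x_t)$ move at most $d$ elements of $C$, and let $\sigma$ equal $h$ on $C$ and the identity on $T\setminus C$. Then $B_\sigma\subseteq C$, so $h$ agrees with $\sigma$ on $B_\sigma$. If $h\notin K$, then $g_\sigma$ is defined and $h^{-1}g_\sigma\in G_{B_\sigma}$. This gives
\[ x_tg_\sigma=x_th^{-1}g_\sigma\in x_tG_{B_\sigma}, \]
which we have excluded. So every generator of $J_d(x_t)$ is in $K$.
\qed
\end{proof}

\begin{theorem}\label{thm:table}
Under assumption $(*)$, $\size{\row(\S)}\le f(n)$.
\end{theorem}

\begin{proof}
Let $N=\min(\#\row(\S),nW+1)$, and choose $t_1,\dots,t_N\in\S$ whose rows lie in different orbits. Write $x_i=x_{t_i}$ and $K_i=\Stab(\row(t_i))$. By Lemma~\ref{lem:inherit}, the condition
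\begin{equation}\label{eq:contain}
J_d(x_i)\le K_i\quad\text{for all $i$}
\end{equation}
fails with probability at most $2\varepsilon N(\alpha\ell+1)^{2d+1}\le2/5$. In particular, it holds for some automaton. So each $K_i$ has at most $I^2n$ double cosets, by Corollary~\ref{cor:param}. A coset of $K_i$ in its normalizer is a double coset, so $K_i$ has index at most $I^2n$ in its normalizer.

For $i\ne j$, the set $\{\pi\in G\mid\pi^{-1}K_i\pi=K_j\}$ is therefore a union of at most $I^2n$ cosets $\pi K_j$. Fix a representative $\pi$ of each. The rows of $t_i\pi$ and $t_j$ are different, and $K_j$ fixes both. By Lemma~\ref{lem:separate}, the event $x_j\in x_i\pi K_j$ has probability at most $2\varepsilon$. All these events together have probability at most $2\varepsilon N^2I^2n\le2/5$.

Fix an automaton in $\V$ that satisfies \eqref{eq:contain} and avoids all these events, and let $Q$ be its state set. Consider the pairs $(x,K)$ with $x\in Q$ and $J_d(x)\le K\le G$, under the action $(x,K)\pi=(x\pi,\pi^{-1}K\pi)$. They form at most $nW$ orbits. By the choice of the automaton, the pairs $(x_i,K_i)$ lie in different orbits. Hence $N\le nW$, and so the $t_i$ represent all orbits of $\row(\S)$.

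Let $X$ be the disjoint union over $i$ of the sets of right cosets of $J_d(x_i)$ in $G$. By \eqref{eq:contain}, the map $J_d(x_i)\pi\mapsto\row(t_i)\pi$ is an equivariant surjection from $X$ to $\row(\S)$. The map $J_d(x_i)\pi\mapsto x_i\pi$ is an equivariant map from $X$ to $Q$ whose fibres have at most $nWI$ elements. Thus at most $(nWI)^m$ orbits of $A\times X^m$ lie above each orbit of $A\times Q^m$. We conclude that $\size{\row(\S)}\le\size X\le(nWI)^mn$.
\qed
\end{proof}

\section{Learning algorithm}
Algorithm~\ref{alg:learn} keeps a finite set $\V$ of candidates. We call one iteration of its while loop a \emph{round}. At the start of a round, it fixes the majority language $M$ of $\V$, which is equivariant. It then builds an observation table for $M$. Filling this table takes no queries. Membership queries are asked only when the table becomes too large. An answer of the teacher \emph{contradicts} a language if it gives the membership in $U$ of a tree on which that language differs from $U$. A counterexample gives this information as well as a membership query does.

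\begin{algorithm}[t]
\caption{Learning a DBNTA over a tame symmetry}
\label{alg:learn}
\begin{algorithmic}[1]
\For{$n=2,4,8,\dots$}
\State Let $\V$ contain one DBNTA of size at most $n$ for each language that has one;
\While{$\V\ne\emptyset$}
  \State $M:=\{t\mid\text{more than half of $\V$ accept $t$}\}$; $\S:=A$; $\E:=\{\hole\}$;
  \Repeat
    \If{$\size{\row(\S)}>f(n)$}
      \State Choose $t\in\E[\S]$ on which the most members of $\V$ disagree with $M$;
      \State Ask a membership query on $t$;\label{line:mq}
    \ElsIf{$(\S,\E)$ is not consistent}
      \State Choose $e\in\E$ and a step $e'$ that witness this;
      \State Add $\Orbit(e[e'])$ to $\E$;\label{line:col}
    \Else
      \State Ask an equivalence query on $\A(\S,\E)$;\label{line:eq}
      \State If the answer is \emph{yes}, \Return $\A(\S,\E)$;
      \State Add the orbits of all subtrees of the counterexample to $\S$;
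    \EndIf
    \State If a query was asked, delete from $\V$ the automata its answer contradicts;
  \Until{an answer contradicts $M$ or $\V=\emptyset$;}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Correctness}
The algorithm returns only a hypothesis that the teacher has accepted. The next two lemmas bound the length of a round.

\begin{lemma}\label{lem:rounds}
In one round, each of lines~\ref{line:col} and~\ref{line:eq} is executed at most $f(n)$ times. The trees of $\E[\S]$ have at most $(mf(n)+1)\ell$ nodes.
\end{lemma}

\begin{proof}
Let $\Phi=\#(\row(\S)^2)$. It never decreases within a round, and $1\le\Phi\le f(n)$ whenever one of the two lines is reached.

After line~\ref{line:col}, restriction to the old set $\E$ is an equivariant surjection from the new rows of $\S$ to the old ones. It identifies two different rows $y$ and $y'$, and hence the orbits of $(y,y)$ and $(y,y')$. So $\Phi$ increases.

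Suppose that $\Phi$ is the same at two consecutive equivalence queries of the round. Then $\E$ and $\row(\S)$ are unchanged. The transitions of the second hypothesis can be computed from the old trees, so the two hypotheses are equal. Let $t$ be the counterexample to the first. The round did not end, so $M$ agrees with $U$ on $t$, and the first hypothesis differs from $M$ on $t$. The second agrees with $M$ on $t$, because now $t\in\S$. This is a contradiction.

Finally, the trees in $\S$ have at most $\ell$ nodes, and line~\ref{line:col} increases the largest size of a context by at most $m\ell$.
\qed
\end{proof}

\begin{lemma}\label{lem:mq}
One round asks at most $n^{O(1)}/\varepsilon(n,\ell)$ membership queries.
\end{lemma}

\begin{proof}
At line~\ref{line:mq} we have $\size{\row(\S)}>f(n)$ and $\V\neq\emptyset$. By Theorem~\ref{thm:table}, applied to the current set $\V$, more than a fraction $\varepsilon=\varepsilon(n,\ell)$ of $\V$ disagrees with $M$ on the chosen tree. If the answer contradicts $M$, the round ends. Otherwise these automata are deleted. By Lemma~\ref{lem:count}, $\V$ can shrink by the factor $1-\varepsilon$ at most $n^{O(1)}/\varepsilon$ times.
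\qed
\end{proof}

\paragraph*{Termination and minimality}
Every round is finite. If a round ends without a return, then $|\V|$ has at least halved, since on each tree at least half of the automata present at its start agree with $M$. So there are $n^{O(1)}$ rounds for each value of $n$. Once $n$ reaches the size of a DBNTA for $U$, the set $\V$ contains such an automaton, which is never deleted. The algorithm therefore returns at this value of $n$ at the latest. The result can be reduced to the syntactic automaton of $U$ without further queries.

\paragraph*{Query complexity}
Summing Lemmas~\ref{lem:rounds} and~\ref{lem:mq} over all rounds, and inserting the values from Corollary~\ref{cor:param}, gives our main result.

\begin{theorem}\label{thm:main}
Fix a tame symmetry, an alphabet and $m\ge2$. Suppose that $U$ is recognized by a DBNTA of size at most $n$, where $n\geq2$ is unknown to the learner. Algorithm~\ref{alg:learn} returns a DBNTA for $U$ after
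\begin{itemize}
\item $2^{O(\log^8n)}$ equivalence queries, on hypotheses of size $2^{O(\log^8n)}$, and
\item $2^{O(\log^8n)}\,\ell^{O(\log^3n)}$ membership queries, on trees with $2^{O(\log^8n)}\,\ell$ nodes.
\end{itemize}
If $G$ also preserves a linear order on $\D$, then the first two bounds are $n^{O(1)}$ and the last two are $n^{O(1)}\ell$.
\end{theorem}

\section{Examples}\label{sec:examples}
We give two examples that limit what can be improved in Theorem~\ref{thm:main}. Both use the following form of a standard adversary argument \cite{An90,HPRW96}.

\begin{lemma}\label{lem:adversary}
Let $M$ be a tree language, $b$ a positive integer, and $(\A_z)_{z\in Z}$ a nonempty finite family of DBNTA. Assume that
\begin{enumerate}
\item[(i)] on each tree, at most a fraction $1/b$ of the family disagrees with $M$, and
\item[(ii)] every DBNTA that agrees with $M$ on all trees with at most $\ell$ nodes has size at least $b$.
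\end{enumerate}
Then for every learner there are $z$ and a teacher for $L(\A_z)$ such that the learner asks a $b$-th query, or submits a hypothesis of size at least $b$, while all counterexamples received have at most $\ell$ nodes.
\end{lemma}

\begin{proof}
Answer membership queries according to $M$. Answer a hypothesis of size less than $b$ by a tree with at most $\ell$ nodes on which it differs from $M$. By (i), any $b-1$ or fewer of these answers are all correct for some $L(\A_z)$. None of them is \emph{yes}.
\qed
\end{proof}

\subsection{Nested data}
\begin{theorem}\label{thm:nested}
Consider the nested symmetry, the alphabet $A=\{0,1\}\times\N^2$ and any $m\ge2$. No learner has both its number of queries and the sizes of its hypotheses bounded by a polynomial in $\ell$ and the size $n$ of the target.
\end{theorem}

The idea is that an automaton can become smaller by storing more. It fills the gaps in partial records with secretly chosen values, so that records of many shapes all look alike.

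\begin{proof}
Fix $j\ge1$. For arbitrarily large $N$, we satisfy Lemma~\ref{lem:adversary} with $b=N^j$, with $\ell=O(N^2)$ and with automata of size $O(N^{2^m+1})$. The hidden constants depend on $j$ and $m$ but not on $N$. Since $j$ is arbitrary, this proves the theorem.

\smallskip\noindent\emph{Parameters.}
Let $\rho(k)$ be the number of $\Sym(\N)$-orbits of $m$-tuples of injective $k$-tuples over $\N$. Each entry after the first $k$ is new or repeats an earlier one, so $\rho(k)\le(mk)^{(m-1)k}$. Put $h=2mj+2$. For infinitely many $k$,
\begin{equation}\label{eq:rho}
\rho(k)\le k^{(m-1/2)h}\rho(k-h).
\end{equation}
Otherwise we would have $\rho(k)=\Omega((k!)^{m-1/2})$, contrary to the upper bound.

For large $k$ there is a family $\Fam$ of at least $k^{h-j}$ subsets of $\{1,\dots,k\}$, each with $h$ elements, such that $|H\setminus H'|\ge j$ for distinct $H,H'\in\Fam$. It can be chosen greedily, since each chosen set excludes $O(k^{j-1})$ of the $\binom kh$ sets. Let
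\[ r=2^m\rho(k),\qquad r'=|\Fam|^m\rho(k-h). \]
If \eqref{eq:rho} holds, then $r'\ge k^{h/2-mj}\rho(k)=k\rho(k)$. So we can fix $k>h$ and $\Fam$ with $r'\ge jr+2$. Let $s\ge(r'-1)!$ be arbitrary, and put $N=s^r$.

\smallskip\noindent\emph{The language.}
A letter consists of a tag $0$ or $1$ and a value in $\N^2$. A \emph{word} is a unary tree, read from the leaf upwards. A \emph{block} of shape $H\in\Fam$ is a word made of $k$ segments. Segment $i$ is one letter with tag $0$ if $i\notin H$, and $N$ letters with tag $1$ if $i\in H$. The values in a block must be distinct and lie in one class. The \emph{key} of the block consists of $H$ and the tuple of values in its segments $i\notin H$.

A word is \emph{well formed} if it consists of $s+1$ blocks, of which the first $s$ lie in different classes. Let $M$ be the set of well-formed words in which the last block has the same key as an earlier block. Well-formed words have at most $\ell=(s+1)kN=O(N^2)$ letters.

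\smallskip\noindent\emph{The automata.}
Let $z\in\{1,\dots,N\}^k$. The \emph{sample} of a block of shape $H$ is a $k$-tuple. Its $i$-th entry is the only value of segment $i$ if $i\notin H$, and the $z_i$-th value of that segment if $i\in H$. The automaton $\A_z$ accepts a tree if it is a well-formed word and the following holds: the sample of the last block agrees with the sample of an earlier block at all positions outside the shape $H'$ of the last block.

Apart from an accepting state and a rejecting sink, the states of $\A_z$ are tuples $(\Sigma,Y,u,\varphi)$. Here $\Sigma$ is the set of samples of the completed blocks. For the current block, $Y$ is the set of values read so far, $u$ is the part of the sample read so far, and $\varphi$ lists the tags of the segments begun. The position in the word is determined by $|\Sigma|$, $|Y|$ and $\varphi$. So these data suffice to check well-formedness and the acceptance condition. Nodes with two or more children lead to the sink. The shapes of completed blocks are not stored.

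To bound the size, consider $(a,q_1,\dots,q_m)$. Call a class \emph{busy} if it contains the value of $a$ or meets one of the $m$ sets $Y$. There are at most $m+1$ busy classes. Each $q_i$ has at most one sample in any class. So the contents of a class that is not busy have one of at most $r$ types up to $\Sym(\N)$, and each nonempty type occurs at most $s$ times.

In the busy classes, only $O(1)$ values occur in $a$, in samples or in the tuples $u$. There are $O(1)$ possibilities for their equalities, their classes, their memberships in the sets $Y$, the classes of these sets, and the remaining finite data. All that is left to specify is the size of each of the $2^m-1$ bounded regions in the Venn diagram of the sets $Y$, and each size is at most $kN$. Hence $\A_z$ has size $O(s^rN^{2^m})=O(N^{2^m+1})$.

\smallskip\noindent\emph{Condition (i).}
Every $\A_z$ accepts all of $M$ and accepts only well-formed words. Let $w\notin M$ be well formed and accepted by $\A_z$. Since $k>h$, the matching block is the unique earlier block in the class of the last block, so it does not depend on $z$. Its shape $H$ differs from $H'$, because otherwise the keys would be equal. For each $i\in H\setminus H'$, the $z_i$-th value of its segment $i$ equals the only value of segment $i$ in the last block. This determines at least $j$ coordinates of $z$. So at most a fraction $N^{-j}$ of the automata accept $w$.

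\smallskip\noindent\emph{Condition (ii).}
Let $X$ consist of all sets of $s$ keys that lie in different classes. A word $w$ made of $s$ blocks in different classes has a set of keys $\xi(w)\in X$. If $\xi(w)\ne\xi(w')$, then appending a block whose key is in just one of these sets separates $w$ from $w'$ with respect to $M$. Let $(Q,F,\delta)$ agree with $M$ on all trees with at most $\ell$ nodes. Then $\delta(w)\mapsto\xi(w)$ is well defined and shows $X\preceq Q$.

An $m$-tuple of keys in one class has one of $r'$ types. By considering $m$ elements of $X$ that use the same $s$ classes, we get a different orbit of $X^m$ for each multiset of $s$ types. Therefore
\[
\size Q\ge\#(X^m)\ge\binom{s+r'-1}{r'-1}\ge\frac{s^{r'-1}}{(r'-1)!}\ge s^{jr}=N^j,
\]
as required.
\qed
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:nested}, the cost of learning DBNTA over nested data is quasi-polynomial but not polynomial.

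\subsection{Symmetries that are not tame}
\begin{theorem}\label{thm:wild}
For every nondecreasing $\beta:\N\to\N$ there is an oligomorphic symmetry such that, for $A=\D$ and $m=2$, no learner has both its number of queries and the sizes of its hypotheses bounded by $\beta(n+\ell)$.
\end{theorem}

\begin{proof}
We will choose primes $p_1,p_2,\dots$ recursively. Consider the finite sets in which, for each $i\ge1$, every subset of size $2i+1$ has a colour in the field $\FF_{p_i}$. They form an amalgamation class with finitely many members of each size. Let $\D$ be its Fra\"iss\'e limit. Let $G$ consist of the permutations of $\D$ that, for each $i$, transform the colours of the $(2i+1)$-element sets by an affine bijection of $\FF_{p_i}$. It contains the automorphism group, so it is oligomorphic. Every sequence of affine bijections occurs, because the recoloured structure is again the Fra\"iss\'e limit.

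Fix $i$ and write $\FF=\FF_{p_i}$. This is a nominal set, since a colour is supported by any set that has it. By homogeneity, any tuple of length at most $2i$ can be fixed while any given affine bijection is induced on $\FF$. Similarly, the orbit of a tuple of length at most $2i+1$ is determined by its equalities and the colours of its subsets of size less than $2i+1$.

For $z\in\FF$, define $\A_z$ as follows. Its states are the tuples over $\D$ of length at most $i$, two copies of $\FF$, an accepting state and a sink.
\begin{itemize}
\item A unary tree with at most $i$ nodes evaluates to the tuple of its labels.
\item A letter and two $i$-tuples, with $2i+1$ distinct values in total, yield the colour of these values in the first copy of $\FF$.
\item A letter and states $y,y'$ of the first copy yield $y+z(y'-y)$ in the second copy.
\item A letter and two equal states of the second copy yield the accepting state.
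\end{itemize}
All other transitions lead to the sink. These maps are equivariant. The affine group has two orbits on $\FF^2$. By the preceding paragraph, the size of $\A_z$ is therefore at most a number $n_i$ that depends only on $i$ and $p_1,\dots,p_{i-1}$. Put $\ell_i=8i+7$ and choose $p_i>\beta(n_i+\ell_i)$.

Let $M$ consist of the trees $a(a'(t_1,t_2),a''(t_3,t_4))$ in which $t_1,\dots,t_4$ evaluate to colours $y_1,\dots,y_4$ of the first copy and $(y_1,y_2)=(y_3,y_4)$. These trees have $\ell_i$ nodes, and every $\A_z$ accepts them. The automata accept only trees of this form, with possibly different pairs of colours. If the pairs differ, then at most one $z$ satisfies $y_1+z(y_2-y_1)=y_3+z(y_4-y_3)$. This is condition (i) of Lemma~\ref{lem:adversary} with $b=p_i$.

Suppose that a DBNTA with state set $Q$ agrees with $M$ on all trees with at most $\ell_i$ nodes. Its state on $a'(t_1,t_2)$ determines $(y_1,y_2)$, so $\FF^2\preceq Q$. The affine group has fewer than $p_i^2$ elements, so $\size Q\ge\#(\FF^4)\ge p_i^2$. This is condition (ii).
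\qed
\end{proof}

\section{Conclusion}
For maximal arity at least two and every tame data symmetry, DBNTA can be learned with queries of quasi-polynomial number and size. The bound is polynomial if the symmetry also preserves a linear order. The symmetry does affect the cost: nested data rule out a polynomial bound, and oligomorphicity alone gives no uniform bound.

Several questions remain. We do not know whether (T3) can be dropped for oligomorphic symmetries that admit least support, or whether all tame symmetries that admit least support allow a polynomial bound. The exact growth rate for nested data is open. Finally, Algorithm~\ref{alg:learn} searches through all small automata, and it would be useful to achieve its query bounds in quasi-polynomial time for effectively presented tame symmetries.

\appendix
\section*{Appendix}

\noindent{\bf Proposition~\ref{prop:tame}.}
{\it (1) An oligomorphic symmetry that admits least support satisfies (T1) and (T2). (2) An amenable oligomorphic symmetry satisfies (T3). (3) The equality, total order, random graph and nested symmetries are tame.}

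\begin{proof}
(1) Let $v\in\cl(B)\setminus B$, and let $O$ be its $G_B$-orbit, which is finite and disjoint from $B$. As an element of the nominal set of finite subsets of $\D$, the set $O$ is supported by $B$ and by $O$. Hence it is supported by $\emptyset$, so $G$ preserves $O$. Now $v$ is supported by $\{v\}$ and by $O\setminus\{v\}$, so $G$ fixes $v$. Thus $\cl(B)=B\cup D_0$, where $D_0$ is the finite set of fixed points of $G$. This gives (T1). Adding $D_0$ to the least support gives (T2).

(2) Amenability means that every continuous action on a nonempty compact Hausdorff space has an invariant probability measure. It passes to open subgroups, such as $G_B$. For $g\in G_B$, define $\omega_g(\bar u)=\Orbit(\bar eg,\bar u)$ for all $\bar u\in\D^*$. Each coordinate has finitely many possible values, so the closure of $\{\omega_g\mid g\in G_B\}$ in the product topology is compact. The group $G_B$ acts continuously on it by $(\omega h)(\bar u)=\omega(\bar uh^{-1})$. Under an invariant measure, $\omega(\bar u)$ and $\omega(\bar uh)$ have the same distribution for $h\in G_B$. The restriction of $\omega$ to $T^*$ is determined by its value on one enumeration of $T$. So it takes finitely many values, each of which is the restriction of some $\omega_g$. Choosing one $g$ for each value gives (T3).

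(3) The equality and total order symmetries admit least support \cite{BKL14}, and so does the random graph \cite{MT11}. In each case one fixed $g\in G_B$ satisfies (T3). For equality, move the entries of $\bar e$ outside $B$ to values outside $T$. For the random graph, require in addition that they have no edges to $T\setminus B$. For the total order, move each of them above all elements of $T$ in its own interval of $\mathbb{Q}\setminus B$. In all three cases, $\Orbit(\bar eg,\bar u)$ depends only on the $G_B$-orbit of $\bar u\in T^*$.

The nested symmetry is oligomorphic. A finite set is closed exactly when it contains the name $i$ along with each of its pairs $(i,j)$. So (T1) holds. For (T3), choose $g\in G_B$ such that the closure of the entries of $\bar eg$ meets $\cl(T)$ only inside $B$.

For (T2), it suffices to show that $G_B$ and $G_C$ generate $G_{B\cap C}$ for closed $B$ and $C$. The corresponding statement holds in the equality symmetry, since that symmetry admits least support. Let $\pi\in G_{B\cap C}$. Apply the equality case to the names, letting a permutation of names act on the first coordinate of pairs. After multiplying $\pi$ by elements of $G_B$ and $G_C$, we may thus assume that it fixes all names. Its action on the classes not named in $B$ is an element of $G_B$. On each of the finitely many other classes, apply the equality case again.
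\qed
\end{proof}

\smallskip\noindent{\bf Theorem~\ref{thm:group}.}
{\it There is a function $d(n)=O(\log^3n)$ such that $J_{d(n)}(x)$ has index $2^{O(\log^4n)}$ in $\Stab(x)$ for every $n$-small $x$.}

\smallskip
We use three known facts. The first depends on the classification of finite simple groups.
\begin{enumerate}
\item[(F1)] A primitive group of degree $\nu$ that does not contain $\Alt(\nu)$ has order less than $50\,\nu^{\sqrt\nu}$ \cite{Ma02}.
\item[(F2)] Suppose that a subgroup of a finite product of nonabelian finite simple groups projects onto every factor. Then the factors can be partitioned so that the subgroup is a direct product of full diagonal subgroups, one for each part \cite{Sc80}.
\item[(F3)] If a finite $p$-group $S$ acts by automorphisms on a finite group $H$ of order prime to $p$, then $H=[H,S]\,C_H(S)$, where $C_H(S)$ is the subgroup fixed by $S$ \cite[Chapter~4]{Is08}.
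\end{enumerate}

\begin{proof}
Let $C=\supp(x)$, and let $P$ be the group induced by $\Stab(x)$ on $C$. Since $G_C\le J_d(x)$, it suffices to find a subgroup of small index in $P$ that is generated by elements moving at most $d$ points. Put $\lambda=\lceil\log n\rceil+1\ge2$, so that $n\le2^{\lambda-1}<2^\lambda-1$.

\smallskip\noindent\emph{Step 1: blocks.}
Partition $C$ into \emph{cells}, where $v$ and $w$ share a cell if $\cl(v)=\cl(w)$. A cell has at most $c$ points. Its \emph{level} is the number $|\cl(v)|\in\{1,\dots,c\}$. If $Y$ is a nonempty union of cells of one level, then by (T1), $Y$ is the set of points of highest level in $\cl(Y)\subseteq C$. Lemma~\ref{lem:subsets} therefore gives:
\begin{equation}\label{eq:cells}
\text{$P$ has at most $n$ orbits on the nonempty unions of cells of one level.}
\end{equation}
Call the union of a $P$-orbit of cells a \emph{component}. Different unions of components are inequivalent under $P$. So each level has fewer than $\lambda$ components.

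For each component with at least $\lambda$ cells, consider the transitive action of $P$ on its cells. Choose a block of imprimitivity $\Delta$, possibly the whole component, that is minimal among those with at least $\lambda$ cells. Choose a maximal block $\Gamma$ properly contained in $\Delta$. Call the translates of $\Delta$ \emph{sections} and the translates of $\Gamma$ \emph{pieces}. A piece has fewer than $c\lambda$ points. The stabilizer of a section acts primitively on the pieces in it.

Each level has fewer than $\lambda$ sections. Indeed, suppose that it has $\lambda$ of them. For each nonempty $L\subseteq\{1,\dots,\lambda\}$, take $i$ cells from the $i$-th section for every $i\in L$. The set of nonzero numbers of cells that this union has in the sections is $L$, and it is invariant under $P$. This gives $2^\lambda-1$ orbits, contrary to \eqref{eq:cells}.

\smallskip\noindent\emph{Step 2: large sections.}
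Fix an absolute constant $\nu_0\ge7$ such that $2^{\nu/2}\ge50\,\nu^{\sqrt\nu}$ for all $\nu\ge\nu_0$. Let $p$ be the least prime above $\max(c\lambda,2\lambda,\nu_0)$. Then $p=O(\lambda)$, and we put $d=p^3$. Call a section \emph{large} if it has at least $p$ pieces. Let $\Delta_1,\dots,\Delta_r$ be the large sections, where $r<c\lambda<p$, and let $\nu_i$ be the number of pieces of $\Delta_i$.

Let $Z$ be the set of points in no large section. It is $P$-invariant and $|Z|=O(\lambda^3)$. An element of order $p$ acts trivially on any invariant set with fewer than $p$ members. A component inside $Z$ either has fewer than $p$ points, or has fewer than $p$ sections, each with fewer than $p$ pieces, each with fewer than $p$ points. Hence:
\begin{equation}\label{eq:p}
\parbox{0.8\textwidth}{an element of $P$ of order $p$ acts trivially on $Z$ and on every piece that it stabilizes.}
\end{equation}

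An element of $P$ that maps one nonempty subset of $\Delta_i$ to another stabilizes $\Delta_i$. So by \eqref{eq:cells}, the stabilizer of $\Delta_i$ has at most $n$ orbits on the nonempty sets of its pieces. Consequently $\nu_i\le n$, and the primitive group induced on these pieces has order at least
\[ (2^{\nu_i}-1)/n\ge2^{\nu_i-\lambda}\ge2^{\nu_i/2}. \]
By (F1), it contains $\Alt(\nu_i)$.

\smallskip\noindent\emph{Step 3: generators that move few points.}
Let $P_1$ be the normal subgroup of $P$ that stabilizes every $\Delta_i$. Its index divides $r!$ and is thus prime to $p$. On the pieces of $\Delta_i$ it induces a normal subgroup of $\Alt(\nu_i)$ or $\Sym(\nu_i)$ of index prime to $p$. As $\nu_i\ge p$, this subgroup contains $\Alt(\nu_i)$.

Let $P_2\le P_1$ consist of the elements that are even on the pieces of every $\Delta_i$. It contains the commutator subgroup of $P_1$, so it induces $\Alt(\nu_i)$ for each $i$. Also $|P:P_2|\le r!\,2^r$. Let $H$ be the kernel of the action of $P_2$ on the pieces of all large sections. By \eqref{eq:p}, the order of $H$ is prime to $p$.

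By (F2), the group $P_2/H\le\prod_i\Alt(\nu_i)$ is a direct product of full diagonal subgroups. Isomorphisms between alternating groups of degree at least $7$ preserve cycle types, and $\Alt(\nu_i)$ is generated by its $p$-cycles. So $P_2/H$ is generated by elements of order $p$ that act on the pieces of each $\Delta_i$ as a $p$-cycle or trivially. Since $p\nmid|H|$, each of them lifts to an element of order $p$ in $P_2$. By \eqref{eq:p}, the lift moves at most $r\cdot p\cdot c\lambda\le d$ points.

Let $N$ be the group generated by all elements of $P_2$ that move at most $d$ points. It is normal in $P_2$, and we have shown that $P_2=NH$.

\smallskip\noindent\emph{Step 4: the index.}
The index $|P_2:N|=|H:H\cap N|$ is prime to $p$, so $N$ contains a Sylow $p$-subgroup $S$ of $P_2$. Both $H$ and $N$ are normal, so $[H,S]\le H\cap N$. By (F3),
\[ |P_2:N|\le|C_H(S)|. \]
An element of $C_H(S)$ is determined by its action on $Z$ and by the image of one point from each $S$-orbit outside $Z$. There are at most $|Z|!=2^{O(\lambda^4)}$ actions on $Z$. Each of the other points has fewer than $p$ possible images, because it stays in its piece.

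On the pieces of $\Delta_i$, the group $S$ induces a Sylow $p$-subgroup of $\Alt(\nu_i)$, which is also one of $\Sym(\nu_i)$. Its number of orbits is the sum of the digits of $\nu_i$ in base $p$. Since $p\le\nu_i<2^\lambda$, this is $O(p\lambda/\log p)$. Each orbit of pieces contains fewer than $p$ orbits of points. So $S$ has $O(rp^2\lambda/\log p)=O(\lambda^4/\log p)$ orbits outside $Z$. It follows that $|C_H(S)|=2^{O(\lambda^4)}$, and hence $|P:N|=2^{O(\lambda^4)}$.
\qed
\end{proof}

\end{document}
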